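# A Direct Existence Proof for Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangasarian and Meyer proved that $Ax-|x|=b$, with $A$ a real $n\times n$ matrix, has exactly one solution if all singular values of $A$ exceed 1. They also proved that it has a solution if the singular values are at least 1, the number 1 is not an eigenvalue of $A$, and $Ax-|x|\ge b$ is feasible. The first statement has a known proof by contraction, while their proof of the second rests on the existence theory of linear complementarity problems. We obtain both from the contraction principle and the Bolzano–Weierstrass theorem, without the eigenvalue assumption.

**Key words.** absolute value equations, contraction principle, linear complementarity problems

**AMS Classifications.** 90C33, 15A06, 15A39

## 1. Introduction

The subject of this note is the absolute value equation (AVE)

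$$Ax-|x|=b, \tag{1}$$

with $A\in R^{n\times n}$ and $b\in R^n$. The main existence theorem of Mangasarian and Meyer [10, Proposition 3] has two parts.

(i) If all singular values of $A$ exceed 1, then (1) has exactly one solution for each $b$.

(ii) If all singular values of $A$ are at least 1, and 1 is not an eigenvalue of $A$, then (1) has a solution provided that some $w\in R^n$ satisfies

$$(A+I)w\ge b,\qquad (A-I)w\ge b. \tag{2}$$

Part (i) follows from the contraction principle, as is noted in [10, after Remark 3] and in [2, Section 3]. We keep that argument and claim no novelty for it. The difficulty is in part (ii), where the contraction constant can equal 1. We show that the same contraction, followed by one passage to the limit, also settles (ii). The proof works on (1) itself and uses no change of variables, optimization problem, pivoting or theorem of the alternative. It does not need the eigenvalue assumption.

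Our notation is as follows. Vectors are columns and a prime denotes transposition. Absolute values and inequalities between vectors are taken componentwise. We write $\|\cdot\|$ for the 2-norm, $I$ for the identity matrix, and $\sigma$ for the least singular value of $A$, so that $\|Ax\|\ge\sigma\|x\|$ for all $x$. Since $|w_i|=\max\{w_i,-w_i\}$, condition (2) is the same as

$$Aw-|w|\ge b. \tag{3}$$

## 2. Earlier Proofs and Linear Complementarity Problems

In [10], equation (1) is first converted into the linear complementarity problem (LCP)

$$z\ge0,\qquad Mz+q\ge0,\qquad z'(Mz+q)=0, \tag{4}$$

with $M=(A+I)(A-I)^{-1}$. This step is the source of the eigenvalue assumption. The matrix $M$ is then shown to be positive semidefinite. Finally one invokes Cottle's theorem [3], that (4) is solvable for such an $M$ whenever its inequalities are feasible.

That theorem carries the weight of the proof. Its standard derivation [5, Section 3.1] uses the Frank–Wolfe theorem to obtain a minimizer of a quadratic program, and then analyzes the Karush–Kuhn–Tucker multipliers. Another derivation uses Lemke's pivoting method [4]. Adler and Gale [1] also gave a short direct proof of the LCP theorem. We have seen only their abstract, so we cannot compare their argument with ours in detail. Each of these results applies to (1) after a reduction to an LCP. The proof below replaces both the reduction and the LCP theorem.

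The devices we use are not new. The closest precedent is the asymptotic method for complementarity problems, in which an unbounded sequence of approximate solutions is normalized and its limit is tested against the data. See [5, Section 3.8], Gowda and Pang [7], and Flores-Bazán and López [6]. There the approximate solutions come from existence theorems for variational inequalities or from pivoting, whereas here part (i) already supplies them.

Damping a nonexpansive piecewise linear map to obtain a contraction goes back at least to Kohlberg [9]. Radons [11] scales the absolute value term, as we do, in a degree argument that requires the homogeneous equation to have only the zero solution. Chen, Yu and Han [2] give an iteration for $\sigma\ge1$ that converges if (1) is solvable and diverges otherwise. No result mentioned in this section is used in our proofs.

## 3. Existence of Solutions

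We now prove the theorem, with the eigenvalue assumption omitted.

**Proposition 1. Existence for Singular Values at Least 1**

*(i) If $\sigma>1$, the AVE (1) has exactly one solution for each $b\in R^n$.*

*(ii) If $\sigma\ge1$ and some $w$ satisfies (3), the AVE (1) has a solution.*

*Proof.* In both parts $A$ is invertible and $\|A^{-1}\|=1/\sigma$. Let $0\le t<\sigma$. Since $\|\,|x|-|y|\,\|\le\|x-y\|$, the map $x\mapsto A^{-1}(t|x|+b)$ is a contraction of $R^n$ with constant $t/\sigma$. Hence

$$Ax-t|x|=b \tag{5}$$

has exactly one solution. Taking $t=1$ proves (i).

For (ii), let $x^k$ solve (5) with $t=t_k=1-1/k$. Every accumulation point of $\{x^k\}$ solves (1), so suppose there is none. Then $\|x^k\|\to\infty$, and along a subsequence $x^k/\|x^k\|$ converges to a unit vector $v$. Dividing (5) by $\|x^k\|$ and passing to the limit gives $Av=|v|$.

Thus $\|Av\|=\|v\|$, so $v$ minimizes the nonnegative function $\|Ax\|^2-\|x\|^2$. The gradient $2(A'Av-v)$ therefore vanishes, that is,

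$$A'|v|=v. \tag{6}$$

For a large $k$ in the subsequence, $x^k_i$ has the sign of $v_i$ whenever $v_i\ne0$, and so $v'x^k=|v|'|x^k|>0$. Multiplying (5) and (3) by $|v|'$ and using (6), we obtain the contradiction

$$0<(1-t_k)\,|v|'|x^k|=|v|'b\le v'w-|v|'|w|\le0. \qquad\diamondsuit \tag{7}$$

*Remark 1.* Dropping the eigenvalue assumption is a convenience rather than a deep extension. By multilinearity, the average of $\det(A-D)$ over all $D=diag(\pm1)$ is $\det A\ne0$. Hence some $AD-I=(A-D)D$ is nonsingular, and the substitution $x=Dy$ leads back to the case treated in [10]. Our proof makes this step unnecessary.

The logic of [10] can now be reversed: the LCP theorem invoked there follows from Proposition 1. We use the standard substitution described in [8, Section 2.2].

**Corollary 1. Cottle's Theorem [3]** *Let $y'My\ge0$ for all $y\in R^n$. If some $z\ge0$ satisfies $Mz+q\ge0$, then the LCP (4) has a solution.*

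*Proof.* After multiplying $M$ and $q$ by a positive number, we may assume that $I-M$ is invertible. Put

$$A=(I-M)^{-1}(I+M),\qquad b=-(I-M)^{-1}q.$$

For $x=(I-M)y$ we have $Ax=(I+M)y$, so $\|Ax\|^2-\|x\|^2=4y'My\ge0$. Hence $\sigma\ge1$. Also, for all $u,x\in R^n$,

$$u=Ax-b\iff u-x=M(u+x)+q. \tag{8}$$

Given a feasible $z$, set $s=Mz+q$, $u=(z+s)/2$ and $w=(z-s)/2$. By (8), $Aw-b=u\ge|w|$, which is (3). Thus (1) has a solution $x$. By (8) with $u=|x|$, the vector $\bar z=|x|+x$ satisfies $M\bar z+q=|x|-x$. These two vectors are nonnegative and orthogonal, so $\bar z$ solves (4). $\diamondsuit$

## 4. Nonexistence of Solutions

The same argument identifies the obstruction when $\sigma\ge1$ and (1) has no solution.

**Proposition 2. An Alternative** *Let $\sigma\ge1$. Exactly one of the following holds: the AVE (1) has a solution, or some $v\in R^n$ satisfies*

$$Av=|v|,\qquad |v|'b>0. \tag{9}$$

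*Proof.* Suppose (1) has no solution. Then the sequence $\{x^k\}$ above has no accumulation point. The construction of $v$ and the first two relations in (7) do not use $w$, and they give (9).

Suppose instead that $w$ solves (1) and that $Av=|v|$. Then (6) holds by the same gradient argument, and $|v|'b=v'w-|v|'|w|\le0$. Hence (9) fails. $\diamondsuit$

*Remark 2.* By (6), if $v$ satisfies (9), then $r=|v|$ satisfies $-r\le A'r\le r$ and $b'r>0$. This is the nonexistence condition of [10, Proposition 7]. For $\sigma\ge1$ that condition is therefore necessary as well as sufficient. This also follows from Proposition 1 and the Farkas lemma, but here the certificate $r$ is produced directly.

*Example 1.* Let $n=1$ and $A=1$, a case excluded in [10, Proposition 3]. If $b\le0$, then $x^k=b/(1+t_k)$ converges to the solution $b/2$ of $x-|x|=b$. If $b>0$, then $x^k=kb$ is unbounded and $v=1$ satisfies (9).

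## 5. Conclusion and Outlook

When the singular values of $A$ are at least 1, the damped equations (5) with $0\le t<1$ are solved by contraction. As $t\to1$, their solutions either accumulate at a solution of the AVE or escape in a direction that proves (3) infeasible. This gives both parts of the Mangasarian–Meyer theorem with no appeal to complementarity theory. In the limit argument the singular value assumption serves only to pass from $Av=|v|$ to (6), which suggests looking for other classes of matrices to which the argument applies.
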